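# From Regret to Stationary Policies in Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to turn a low-regret learner into a near-optimal stationary policy in an average-reward Markov decision process (MDP). Such regret-to-PAC conversions are routine in episodic problems, but to our knowledge none was available for the average-reward criterion. We give a black-box conversion for all communicating MDPs. It builds on the smoothing procedure used in bandit model selection: in each state, the output policy replays the action taken at a uniformly random earlier visit.

Consider an MDP with $S$ states, $A$ actions and diameter $D$. We run the learner for $T$ steps and continue the same trajectory for $\widetilde O(DS^2A)$ more. The error of the resulting policy is at most the learner's average pseudo-regret, times a constant arbitrarily close to one, plus $\widetilde O(DS\min\{S,D\}/T)$. The conversion needs no simulator, resets, mixing assumption or knowledge of $D$, and it never reads a reward. We show that every conversion must add $\Omega(DS/T)$, even with a simulator and a known transition kernel. When the kernel is known, we match this bound up to a logarithmic factor.

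## 1 Introduction

Many control problems, such as running a queue or an inventory, have no episodes and are judged by their long-run average reward. Many algorithms have low regret in these problems. Some are designed for general finite MDPs [JOA10, BZ24], some for low variance [ZZC26], and some for linear structure [WZG22]. A regret bound describes the rewards collected while learning. It does not provide a fixed policy that can be deployed afterwards.

In episodic problems one simply outputs the policy of a random episode [JABJ18]. Wang, Wang and Yang [WWY22] point out that under the average-reward criterion this yields only a non-stationary policy. Tuynman, Degenne and Kaufmann [TDK24] show that a policy can do well for an arbitrarily long time and badly in the limit, and they argue from this against a straightforward wrapper. Learning a policy from a single trajectory has therefore been studied as a separate problem [TDK24, LRA26, Wan26]. We ask whether one wrapper can carry every regret bound over to a stationary policy, and at what cost.

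Our starting point is the smoothing procedure of Pacchiano et al. [PPA+20]. They faced a related difficulty in contextual bandits: a base algorithm guarantees only cumulative regret, while model selection needs a policy that remains good when the base is paused. Their solution is to replay a uniformly random earlier decision. We apply this idea state by state.

**Exogenous and endogenous contexts.** The analysis in [PPA+20] uses i.i.d. contexts, so the replay meets the same distribution as the learner. In an MDP the replay generates its own states, and small errors multiply. Suppose a learner walks once down a corridor, returns, and then stays in a rewarding state. Its regret is tiny and it has visited every state. Yet its replay can spend almost all of its time at the far end of the corridor (Proposition 5.2). We show that appending a limited number of round trips to the record removes this effect, whatever the learner did.

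Several of our tools have earlier sources. Turning an exactly balanced occupation measure into a stationary policy is classical [Put94]; our difficulty is that an adaptively collected trajectory is not balanced under the true kernel. Multiplicative perturbation bounds [OCi93, ZJD22] require small relative error in every transition probability, which a trajectory does not supply. We instead use the fact that the quadratic form of a balanced directed flow is an energy, as in [CKP+16], together with De Giorgi's truncation method [DeG57]. Our navigation routine follows the reach-or-learn principle of [KS02, TPVL21]. Our derandomization uses last-exit trees [AT89, Bro89, Ald90].

**Contributions.**

- **A black-box conversion.** On every communicating MDP, the trajectory of any learner yields a stationary policy with error at most $1+\gamma$ times the average pseudo-regret, plus $\widetilde O(DS\min\{S,D\}/(\gamma^2T))$ (Theorem 4.4). The policy can be made deterministic, with a guarantee in expectation (Proposition 4.6).
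- **A replay lemma for controlled chains.** After the round trips, the stationary distribution of the replay is within a factor $1+\gamma$ of the recorded frequencies at every state (Lemma 4.2). The conversion therefore works instance by instance, and it preserves structural and variance-dependent bounds.
- **Lower bounds.** An additive error $\Omega(DS/T)$ is unavoidable (Theorem 5.1). Up to logarithms this is the exact price when the kernel is known (Theorem 4.5). With an unknown kernel, our bounds differ by a factor $\min\{S,D\}$, which we leave open.

## 2 Problem Statement

We write $[n]=\{1,\dots,n\}$, and $\widetilde O$ hides logarithmic factors. An MDP has a set $\mathcal S$ of $S\ge2$ states, $A$ actions, a kernel $P(\cdot\mid s,a)$ and mean rewards $r(s,a)\in[0,1]$.

A *learner* is any rule, possibly randomized, that chooses $a_t$ from the history. Let $\mathcal F_t$ be the history up to and including $(s_t,a_t)$. For a function $v$ on $\mathcal S$, let $P_tv=\sum_{s'}P(s'\mid s_t,a_t)v(s')$.

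**Assumption 2.1 (Communication).** The diameter $D$ is finite. Here $D$ is the maximum, over states $y\ne x$, of the smallest expected time in which a policy reaches $x$ from $y$.

Under this assumption the optimal average reward $\rho^*$ does not depend on the initial state. There is also a function $h$ such that
$$\Delta(s,a):=\rho^*+h(s)-r(s,a)-\sum_{s'}P(s'\mid s,a)h(s')\ \ge 0,$$
with equality for some action at each state [Put94]. Summing this inequality along a fastest route between two states shows that $H:=\max h-\min h\le D$.

A stationary policy $\pi(a\mid s)$ has kernel $P^\pi$ and long-run average reward $\rho^\pi(s)$. Its error is $\mathrm{Err}(\pi)=\max_s(\rho^*-\rho^\pi(s))$. For every invariant distribution $\mu$ of $P^\pi$,
$$\mathrm{Err}(\pi)\ \ge\ \sum_{s,a}\mu(s)\pi(a\mid s)\Delta(s,a),\qquad\text{with equality if $\mu$ is unique.}\tag{1}$$

Let $\Delta_t=\Delta(s_t,a_t)$. The regret and the pseudo-regret of the learner are
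$$R_T=\sum_{t\le T}\big(\rho^*-r(s_t,a_t)\big),\qquad \bar R_T=\sum_{t\le T}\Delta_t .$$
They differ by $h(s_1)-h(s_{T+1})$ plus a martingale, so $\mathbb E\bar R_T\le \mathbb ER_T+D$. Lemma B.3 compares them with high probability. Our objective is a stationary policy whose error is close to $\bar R_T/T$.

### The Original Smoothing Procedure

The wrapper in [PPA+20, Section 4] alternates between two kinds of steps. In the first kind, the base algorithm acts and learns. In the second, a uniformly random earlier policy of the base is replayed on a fresh context. If the base has regret at most $U(t)$, with $U(t)$ at least of order $\sqrt t$ up to logarithms, then the replay has instantaneous regret $O(U(t)/t)$. The wrapper uses nothing about the internal workings of the base.

## 3 The Replay with Tours Algorithm

Given a finite set $I$ of time-steps, called the *record*, let $n=|I|$. Let $N(s,a)$ count the steps $t\in I$ with $(s_t,a_t)=(s,a)$, and let $N(s)=\sum_aN(s,a)$. The *replay policy* is
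$$\widehat\pi(a\mid s)=N(s,a)/N(s).$$
For parameters $\gamma,\delta\in(0,1]$, define
$$L(n,\delta)=\ln\frac{2S(n+1)}{\delta},\qquad J=\lceil\log_2S\rceil,\qquad K(n,\delta)=\frac{3200\,J^2L(n,\delta)}{\gamma^2}.$$

Algorithm 1 records the learner's steps and one *tour*, which is a sequence of round trips from a hub $z$. All walking is done by the navigator described below. The navigator also reports a *novelty*, which measures how much it had to learn on the way.

> **Algorithm 1: Replay with Tours.** Input: a learner, $T$, $\gamma$, $\delta$.
>
> 1. Set $z=s_1$. Run the learner for $T$ steps, then walk back to $z$.
> 2. For $j=1,2,\dots$, make tour $j$ as follows.
>    - Set $\delta_j=\delta/(j(j+1))$, and set $c(s)=0$ for all $s\neq z$. Let $\tau$ be the running number of steps in this tour.
>    - While some $s\ne z$ has $c(s)<K(T+\tau,\delta_j)$, walk to $s$ and then walk back to $z$. Add $1/\ell$ to $c(s)$, where $\ell$ is the number of distinct states other than $z$ on the return walk.
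>    - If the tour's novelty is at most its number of round trips, accept it and go to step 3.
> 3. Let $I$ consist of $[T]$ and the steps of the accepted tour. Output $\widehat\pi$.

**Error Decomposition.** Suppose $\widehat\pi$ has a unique invariant distribution $\mu$. Since $\Delta\ge0$ and $n\ge T$, equation (1) gives
$$\mathrm{Err}(\widehat\pi)\le\underbrace{\max_s\frac{n\mu(s)}{N(s)}}_{\mathrm I}\cdot\frac1T\Big(\bar R_T+\underbrace{\sum_{t\in I\setminus[T]}\Delta_t}_{\mathrm{II}}\Big).\tag{2}$$
Term I is the distortion caused by replaying, and term II is the cost of the tour. Nonnegativity of $\Delta$ is important here. It means that a constant bound on term I suffices, however small the target error is.

**Theorem 3.1 (informal version of Theorems 4.4 and 4.5).** For every learner and every fixed $\gamma$, we obtain a stationary policy with error at most $(1+\gamma)\bar R_T/T$, at the following additional cost.

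| Kernel | Additional error | Additional steps |
|---|---|---|
| Unknown | $\widetilde O(DS\min\{S,D\}/T)$ | $\widetilde O(DS^2A)$ |
| Known | $\widetilde O(DS/T)$ | none |

**Lower bounds.** Theorem 5.1 shows that the second row cannot be improved beyond logarithmic factors. Proposition 5.2 shows that the tours cannot simply be omitted.

### The Navigator

The navigator plans in its empirical model as if poorly known actions might end the walk. It therefore either reaches its goal quickly or collects useful samples.

> **Algorithm 2: Navigator.** Counts are shared by all walks.
>
> 1. For each $(s,a)$, let $k(s,a)$ be the largest power of two not exceeding the number of times the navigator has played $(s,a)$. Let $\widehat P(\cdot\mid s,a)$ be the empirical law of the first $k=k(s,a)$ outcomes, and set
> $$b(s,a)=\min\Big\{1,\ \frac{5S}{k}\ln\frac{2SA(k+1)}{\delta}\Big\}.$$
> For an unplayed pair, set $k=0$ and $b=1$, and let $\widehat P$ be arbitrary.
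> 2. To walk to $x$, solve the equations $v(x)=0$ and
> $$v(s)=\min_a\Big\{1+(1-b(s,a))\sum_{s'}\widehat P(s'\mid s,a)v(s')\Big\}\quad(s\ne x).$$
> Follow a minimizing policy until $x$ is reached. Solve again whenever some $k(s,a)$ changes; we call this an *update*.

Since $b>0$, step 2 is a discounted planning problem. The *novelty* of a stretch of steps is $\sum_tb(s_t,a_t)$ plus the number of updates in that stretch.

## 4 Replay Policy and Error Analysis

### Stability of the Replay

For functions $\varphi,\psi,u$ on $\mathcal S$, define
$$B(\varphi,\psi)=\sum_{t\in I}\varphi(s_t)\big(P_t\psi-\psi(s_t)\big),\qquad \mathcal E(u)=\sum_{t\in I}\big(u(s_{t+1})-u(s_t)\big)^2.$$
The energy $\mathcal E$ depends only on the observed transitions. The bilinear form $B$ describes the true dynamics of the replay, since
$$B(\varphi,\psi)=\sum_sN(s)\varphi(s)\,(P^{\widehat\pi}\psi-\psi)(s).\tag{3}$$
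Our first lemma relates the two. Let $\mathcal U_i$ be the set of functions $u:\mathcal S\to[0,1]$ that are constant outside some set of at most $i$ states.

**Lemma 4.1.** Let $I$ be a random set with $\{t\in I\}\in\mathcal F_t$ for all $t$. With probability at least $1-\delta$ the following holds. If $I$ consists of $[T]$ and at most one finite closed walk, then
$$B(u,u)+\tfrac14\mathcal E(u)\le20\,i\,L(n,\delta)\qquad\text{for all }i\in[S]\text{ and }u\in\mathcal U_i.\tag{4}$$

*Proof.* Fix $u$ and put $Y_t=\mathbf 1\{t\in I\}\,u(s_t)(u(s_{t+1})-u(s_t))$, so that $|Y_t|\le1$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$,
$$\mathbb E\big[e^{-Y_t/4-Y_t^2/16}\mid\mathcal F_t\big]\le e^{-\mathbb E[Y_t\mid\mathcal F_t]/4}.$$
By Ville's inequality for nonnegative supermartingales, with probability at least $1-e^{-\lambda}$ we have, at all times,
$$\sum_t\mathbb E[Y_t\mid\mathcal F_t]\le\sum_tY_t+\tfrac14\sum_tY_t^2+4\lambda.\tag{5}$$

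For each integer $n\ge1$ and each $i$, at most $S^i(n+1)^{i+1}$ members of $\mathcal U_i$ take values in $\{0,\frac1n,\dots,1\}$. Apply (5) to each of them with $\lambda=4iL(n,\delta)$. We have
$$e^{\lambda}\ge n(n+1)\,2^iS^i(n+1)^{i+1}/\delta,$$
so the total failure probability is at most $\delta$.

Now take $n=|I|$ and round an arbitrary $u\in\mathcal U_i$ to the grid. Each $Y_t$ and its conditional mean change by at most $3/n$, and each $Y_t^2$ by at most $6/n$. Thus (5) holds for $u$ with an additional $7.5$ on the right.

The left side of (5) is $B(u,u)$, and $\sum_tY_t^2\le\mathcal E(u)$. The identity $x(y-x)=\frac12(y^2-x^2)-\frac12(y-x)^2$ gives $\sum_tY_t\le\frac12-\frac12\mathcal E(u)$, because the squares telescope on $[T]$ and cancel on a closed walk. Hence $B(u,u)+\frac14\mathcal E(u)\le16iL+8$, where $L=L(n,\delta)$. Since $L\ge2$, this proves (4). ∎

The next lemma plays the role of the replay bound in [PPA+20].

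**Lemma 4.2 (Replay lemma).** Let $I$ consist of $[T]$ and a completed tour $j$. Suppose (4) holds with $\delta_j$ in place of $\delta$. Then $P^{\widehat\pi}$ is irreducible, and its invariant distribution $\mu$ satisfies
$$\frac1{1+\gamma}\cdot\frac{N(s)}n\le\mu(s)\le(1+\gamma)\frac{N(s)}n\qquad\text{for all }s.$$
Moreover, all expected hitting times under $\widehat\pi$ are at most $n$.

*Proof.* Write $L=L(n,\delta_j)$ and $K=K(n,\delta_j)$. The tour ensures $N(s)\ge1$ for every $s$.

*Step 1: the tour forces energy.* Consider a return walk from $s$ to $z$ that visits $\ell$ distinct states other than $z$. Erasing its loops leaves a path made of at most $\ell$ of its transitions. By Cauchy–Schwarz, the walk contributes at least $(u(s)-u(z))^2/\ell$ to $\mathcal E(u)$. The return walks are disjoint in time and $c(s)\ge K$, so
$$\mathcal E(u)\ge K\sum_s\big(u(s)-u(z)\big)^2\qquad\text{for every }u.\tag{6}$$

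*Step 2: nearly invariant densities are nearly constant.* Let $\varphi:\mathcal S\to[0,1]$ satisfy
$$B(\varphi,\psi)\ge-1\qquad\text{for all }\psi:\mathcal S\to[0,1].\tag{7}$$
We claim that $\max\varphi-\min\varphi\le\gamma/2$.

For $\theta\ge\varphi(z)$, let $i(\theta)$ be the number of states with $\varphi(s)>\theta$. Suppose $i(\theta)\ge1$, and put $u=\max\{\varphi,\theta\}\in\mathcal U_{i(\theta)}$. Whenever $u(s_t)\ne\varphi(s_t)$, we have $u(s_t)>\varphi(s_t)$, and $u$ attains its minimum at $s_t$, so $P_tu-u(s_t)\ge0$. Therefore $B(u,u)\ge B(\varphi,u)\ge-1$.

By (4), $\mathcal E(u)\le100L\,i(\theta)$. Since $u(z)=\theta$, inequality (6) yields
$$K\sum_s(\varphi(s)-\theta)_+^2\le100L\,i(\theta).$$
With $\eta=\gamma/(4J)$ we obtain
$$i(\theta+\eta)\le\frac{100L}{K\eta^2}\,i(\theta)=\frac{i(\theta)}2.$$
As $i(\varphi(z))<2^J$, applying this $J$ times gives $\max\varphi\le\varphi(z)+\gamma/4$.

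For $\theta\le\varphi(z)$, use $u=\min\{\varphi,\theta\}$ and count the states with $\varphi(s)<\theta$. Whenever $u(s_t)\ne\varphi(s_t)$, both $u(s_t)-\varphi(s_t)$ and $P_tu-u(s_t)$ are nonpositive. So again $B(u,u)\ge B(\varphi,u)\ge-1$, and the same halving gives $\min\varphi\ge\varphi(z)-\gamma/4$. This proves the claim.

*Step 3: invariant distributions.* Let $\mu$ be any invariant distribution of $P^{\widehat\pi}$, and let $\varphi$ be $\mu/N$ rescaled to have maximum one. By (3), $B(\varphi,\cdot)=0$. Step 2 then gives $\varphi\ge1-\gamma/2\ge1/(1+\gamma)$.

Every invariant distribution thus has full support, so the chain is irreducible. The ratios $\mu(s)/N(s)$ are within a factor $1+\gamma$ of each other, and their $N$-weighted average is $1/n$. The stated bounds follow.

*Step 4: hitting times.* For $y\ne x$, let $g(s)$ be the expected number of visits to $s$ before hitting $x$, starting from $y$. Then $g(x)=0$ and
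$$\sum_sg(s)(P^{\widehat\pi}\psi-\psi)(s)=\psi(x)-\psi(y).$$
Suppose $M=\max_s g(s)/N(s)\ge1$. Then $\varphi=g/(MN)$ satisfies (7) and takes both of the values $0$ and $1$, which contradicts Step 2. Hence $\sum_sg(s)\le n$. ∎

### Error Analysis

Let $\Lambda=\ln(2DSAT/(\gamma\delta))$. All constants hidden in $O(\cdot)$ are universal.

**Bounding Term I.** The accepted tour is chosen after looking at the data. For each fixed $j$, however, the union of $[T]$ and tour $j$ satisfies the measurability condition of Lemma 4.1. Since $\sum_j\delta_j=\delta$, a union bound and Lemma 4.2 show that $\mathrm I\le1+\gamma$, except with probability $\delta$.

**Bounding Term II.** The acceptance test keeps the navigator's learning cost out of the record. The following lemma is proved in Appendix A.

**Lemma 4.3.** With probability at least $1-4\delta$, Algorithm 1 stops after $T+O(DS^2(A+\gamma^{-2})\Lambda^3)$ steps. On the same event, both the length of the accepted tour and term II are $O(DS\min\{S,D\}\Lambda^3/\gamma^2)$.

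**Total Error.** Substituting both bounds into (2) proves our main result.

**Theorem 4.4.** Fix any communicating MDP, any learner, $T\ge1$ and $\gamma,\delta\in(0,1]$. With probability at least $1-5\delta$, Algorithm 1 stops after $T+O(DS^2(A+\gamma^{-2})\Lambda^3)$ steps and
$$\mathrm{Err}(\widehat\pi)\le(1+\gamma)\frac{\bar R_T}{T}+O\Big(\frac{DS\min\{S,D\}\,\Lambda^3}{\gamma^2T}\Big).$$

Take $\delta=1/T$ and count failure as error one. Then $\mathbb E\,\mathrm{Err}(\widehat\pi)$ satisfies the same bound with the ordinary expected regret $\mathbb ER_T$ in place of $\bar R_T$.

### Known Transitions

If $P$ is known and only the rewards are unknown, we can balance the record by computation instead of by touring.

**Theorem 4.5.** From $P$ and the first $T$ steps of any learner, one can compute a stationary policy $\pi$ such that, with probability at least $1-\delta$,
$$\mathrm{Err}(\pi)\le(1+\gamma)\frac{\bar R_T}{T}+\frac{161\,DS\,L(T,\delta)}{\gamma T}.$$

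*Proof.* Take $I=[T]$, work on the event of Lemma 4.1, and put $\beta=80SL(T,\delta)/\gamma$. Given $\psi:\mathcal S\to[0,1]$, let $\omega=1+\gamma\psi$. Since $B(\omega,1)=0$, applying (4) to $\omega/2$ gives
$$B(\omega,\psi)=B(\omega,\omega)/\gamma\le\beta.$$
The form $B$ is bilinear. By the minimax theorem, a single $\omega:\mathcal S\to[1,1+\gamma]$ therefore satisfies $B(\omega,\psi)\le\beta$ for all such $\psi$. It can be found by linear programming.

Write $B(\omega,\psi)=\sum_ye(y)\psi(y)$. Then $\sum_ye(y)=0$ and $\sum_ye(y)_+\le\beta$. Choose weights $q(y,x)\ge0$ whose marginals are the positive and negative parts of $e$, respectively.

Let $F_{y,x}(s,a)$ be the expected number of plays of $(s,a)$ on a fastest route from $y$ to $x$. Let $F_0$ be the stationary state-action distribution of the uniformly random policy. Define
$$X(s,a)=\omega(s)N(s,a)+\sum_{y,x}q(y,x)F_{y,x}(s,a)+F_0(s,a),\qquad\pi(a\mid s)\propto X(s,a).$$

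Sum $P\psi-\psi$ against each of the three parts of $X$. The results are $\sum_ye(y)\psi(y)$, then $\sum_{y,x}q(y,x)(\psi(x)-\psi(y))$, and finally $0$. They add up to zero, so $X$ is an invariant measure for $\pi$. Every action has positive probability under $\pi$, so $P^\pi$ is irreducible.

The total mass of $X$ is at least $T$. We also have $\sum F_{y,x}\Delta\le D+H\le2D$ and $\sum F_0\Delta\le1$. Hence $\sum X\Delta\le(1+\gamma)\bar R_T+2D\beta+1$, and (1) completes the proof. ∎

### Deterministic Policies

The replay policy is randomized. A second replay removes the randomization without estimating a model.

**Proposition 4.6.** Fix a record that satisfies the conclusions of Lemma 4.2. Start from a state drawn from $N/n$ and follow $\widehat\pi$ for $2n\lceil\log_2(S/\delta)\rceil+1$ steps. Let $d(s)$ be the last action played at $s$, or any action if $s$ was not visited. Then
$$\mathbb E\,\mathrm{Err}(d)\le(1+\gamma)\,\mathrm{Err}(\widehat\pi)+\delta.$$

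The starting state can be reached with one more navigator walk.

*Proof.* For a kernel $Q$, consider spanning trees directed towards a root, and give each the weight $\prod_{s\neq\text{root}}Q(\mathrm{parent}(s)\mid s)$. Let $Z_x(Q)$ be the total weight of the trees rooted at $x$. We use two facts from [AT89].

1. In a two-sided stationary irreducible chain $(x_t)$, let each $s\ne x_0$ point to the state that followed its last visit before time $0$. The resulting tree, rooted at $x_0$, has probability proportional to its weight.
2. The vector $(Z_x(Q))_x$ is invariant for $Q$. By continuity this extends from irreducible kernels to all kernels.

Consider a two-sided stationary run $(x_t,a_t)$ of $\widehat\pi$, and let $d(s)$ be the last action played at $s$ at a time $t\le0$. Given the states up to time $0$, the actions are independent. The action on a transition $s\to s'$ has law $\widehat\pi(a\mid s)P(s'\mid s,a)/P^{\widehat\pi}(s'\mid s)$, and $a_0\sim\widehat\pi(\cdot\mid x_0)$. Fact 1 then gives
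$$\mathbb P(x_0=x,\ d)\ \propto\ Z_x(P^d)\prod_s\widehat\pi(d(s)\mid s).$$

Any $d$ of positive probability has a state that is reachable from all others, and hence a unique invariant distribution. By fact 2, that distribution is the law of $x_0$ given $d$. So (1) gives
$$\mathbb E\,\mathrm{Err}(d)=\mathbb E\,\Delta(x_0,d(x_0))=\mathbb E\,\Delta(x_0,a_0)=\mathrm{Err}(\widehat\pi).$$

A finite run started from $\mu$ produces the same $d$ whenever it visits every state. Starting from $N/n$ instead multiplies probabilities by at most $1+\gamma$. Finally, expected hitting times are at most $n$, so each block of $2n$ steps hits a given state with probability at least $1/2$. The run therefore misses some state with probability at most $\delta$. ∎

## 5 Lower Bound

The episodic conversion has no cost that depends on the size of the problem. We show that such a cost is unavoidable here, even if we allow any constant factor in both the error and the number of samples. A *simulator query* returns a reward and a next state for a state-action pair of our choice.

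**Theorem 5.1.** Let $C\ge1$, let $S,D\ge2^{20}C^3$, and let $T\ge D^2S$. There is a family of MDPs with $S$ states, $S+2$ actions, a common kernel and diameter at most $D$, together with a number $U$, such that:

1. Some learner has $\mathbb ER_T\le U$ on every member, from every initial state.
2. Every procedure that makes at most $CT$ simulator queries and outputs a stationary policy $\pi$ satisfies, on some member,
$$\mathbb E\,\mathrm{Err}(\pi)\ge C\,\frac UT+\frac{DS}{2^{25}C^3T}.$$

*Proof.* Set
$$p=\frac{S}{2^{20}C^3T},\qquad\eta=pD,\qquad\kappa=\frac{4CT\eta^2}{S},\qquad U=\frac{\eta T}{32C}.$$
The hypotheses give $\eta\le\kappa\le1/4$.

Members are indexed by $\theta\in\{0,1\}^S$, and there are two kinds of actions.

- Actions $0$ and $1$ redraw the state uniformly with probability $p$, and otherwise leave it unchanged. Independently, action $a$ at state $s$ pays $1-\mathrm{Bernoulli}(\kappa+\eta\mathbf 1\{a\ne\theta_s\})$.
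- For each state $x$ there is a travel action. It pays $0$, moves to $x$ with probability $1/D$, and otherwise stays put.

Here $\rho^*=1-\kappa$ and we may take $h=0$. The wrong action in $\{0,1\}$ has $\Delta=\eta$, and travel has $\Delta\ge1/2$.

*The learner.* Let $m=\lceil2^{12}C^2T/S\rceil\le2^{13}C^2T/S$. The learner never travels. It plays action $0$ on its first $m$ visits to each state. It then keeps action $0$ there if the average loss was below $\kappa+\eta/2$, and otherwise switches to action $1$.

By Chebyshev's inequality, each such decision is wrong with probability at most $8\kappa/(m\eta^2)\le1/(128C)$. The state sequence is independent of the reward noise, and it contains at most $1+pT$ distinct states in expectation. Hence
$$\frac{\mathbb ER_T}{T}\le\eta\Big(\frac mT+mp+\frac1{128C}\Big)\le\frac{3\eta}{128C}\le\frac UT.$$

*A good stationary policy must know most of $\theta$.* Say that $\pi$ *misses* $s$ if $\pi(1-\theta_s\mid s)\ge\pi(\theta_s\mid s)$, and let $f$ be the fraction of missed states. Let $\mu$ be invariant for $\pi$. Let $g(s)$ be the probability of a travel action at $s$, and let $\bar g=\sum_s\mu(s)g(s)$.

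Balancing the jumps out of and into $s$, including jumps from $s$ to itself, gives
$$\mu(s)\Big((1-g(s))p+\frac{g(s)}D\Big)\ge\frac{p(1-\bar g)}S.$$
Since $\eta=pD$, a missed state contributes to the right side of (1) at least
$$\mu(s)\Big(\frac{\eta(1-g(s))}2+\frac{g(s)}2\Big)\ge\frac{\eta(1-\bar g)}{2S}.$$
If $\bar g\le1/2$, summing over missed states gives $\mathrm{Err}(\pi)\ge\eta f/4$. If $\bar g>1/2$, the same bound holds because $\mathrm{Err}(\pi)\ge\bar g/2$.

*The queries do not reveal enough.* Let $\mathbb P_\theta$ be the law of the procedure's run, let $n_s$ be its number of queries at $s$, and let $\theta^s$ be $\theta$ with coordinate $s$ flipped. The two Bernoulli laws have divergence at most $2\eta^2/\kappa$ in either direction. Thus
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^s})\le2\eta^2\,\mathbb E_\theta[n_s]/\kappa.$$
By the inequalities of Pinsker and Jensen, the total variation distance averaged over $s$ and $\theta$ is at most $\sqrt{CT\eta^2/(S\kappa)}=1/2$.

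Every policy misses $s$ under at least one of $\theta$ and $\theta^s$. So $\mathbb Ef\ge1/4$ for uniform $\theta$, and some member has $\mathbb E\,\mathrm{Err}(\pi)\ge\eta/16$. This equals the claimed bound. ∎

We next show that replay alone fails, even for a learner that visits every state.

**Proposition 5.2.** For every $S\ge2$ there is an MDP with $\rho^*=1$ and $D\le2S$, and a learner with $\mathbb ER_T\le3S$, with the following property. For $T\ge S$, the learner visits every state, yet the replay policy of the record $[T]$ satisfies
$$\mathbb E\,\mathrm{Err}(\widehat\pi)\ge1-3S/T-\sqrt T\,(0.96)^{S-1}.$$

*Proof.* The states are $0,\dots,S-1$. Action *up* moves one state up, or stays put at the top. At $i\ge1$, action *down* moves to $i-1$ with probability $1/2$ and otherwise stays put. At state $0$ it stays put and pays $1$. All other rewards are $0$.

The learner starts at $0$, climbs to the top, and then plays *down* forever. Let $G_i$ be the number of times it plays *down* at $i\ge1$. These variables are independent and geometric with mean $2$. The round trip has expected length below $3S$, so it ends by time $T$ with probability at least $1-3S/T$.

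On that event the replay is an irreducible birth–death chain. Detailed balance gives
$$\frac{\mu(i-1)}{N(i-1)}=\frac{\mu(i)}{N(i)}\cdot\frac{G_i}2.$$
Its average reward is therefore at most $\mu(0)\le\sqrt{\mu(0)}\le\sqrt T\prod_i\sqrt{G_i/2}$. Finally, $\mathbb E\sqrt{G_i/2}=\sum_{k\ge1}2^{-k}\sqrt{k/2}<0.96$. ∎

For example, take $T=S^{10}$ and let $S$ grow. The error without tours tends to one, while Theorem 4.4 gives error $\widetilde O(S^{-7})$.

## 6 Applications of Replay with Tours

### Regret Bounds Imply PAC Bounds

Suppose a learner satisfies $R_T\le U(T,\delta)$ with probability at least $1-\delta$. Combine Theorem 4.4, with $\gamma=1$, and Lemma B.3. With probability at least $1-7\delta$,
$$\mathrm{Err}(\widehat\pi)\le\frac{2U(T,\delta)}T+10\sqrt{\frac{H\ln(1/\delta)}T}+\widetilde O\Big(\frac{DS\min\{S,D\}}T\Big).$$
The middle term is absent if $U$ bounds the pseudo-regret. If $U(T,\delta)=cT^\alpha$ with $\alpha<1$, we obtain an $\varepsilon$-optimal stationary policy from a single trajectory of length
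$$\widetilde O\Big((6c/\varepsilon)^{\frac1{1-\alpha}}+\frac H{\varepsilon^2}+\frac{DS\min\{S,D\}}\varepsilon+DS^2A\Big).$$

Choosing $T$ from $\varepsilon$ requires upper bounds on these parameters. For $D$, and hence for $H$, one can first run the estimator of [TPVL21], as in [TDK24]. With high probability it returns $\widehat D\in[D,4D]$ after a number of steps that is polynomial in $S$, $A$ and $D$ and independent of $\varepsilon$.

### Linear Mixture MDPs

For linear mixture MDPs of dimension $d$, the learner of [WZG22] has regret $\widetilde O(dD\sqrt T)$ with high probability. The conversion gives sample complexity
$$\widetilde O\big(d^2D^2/\varepsilon^2+DS\min\{S,D\}/\varepsilon+DS^2A\big).$$
The leading term has no polynomial dependence on $S$ or $A$, although the wrapper never sees the features.

### Variance-Dependent Guarantees

Given $\bar H\ge2H$, the learner of [ZZC26] has regret $\widetilde O(\sqrt{SA\,V_T}+\bar HS^2A)$ with high probability. Here $V_T$ is the sum, along the trajectory, of the one-step variances of the optimal value function with discount $1-1/T$. For $\bar H=O(D)$, the expectation form of Theorem 4.4 gives
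$$\mathbb E\,\mathrm{Err}(\widehat\pi)=\widetilde O\big((\sqrt{SA\,\mathbb EV_T}+DS^2A)/T\big).$$

### Imitating a Controller with Memory

The wrapper ignores rewards, so the learner may be any demonstrator, including one with memory. Let $\tau$ be the length of the accepted tour. For $f(s,a)\in[0,1]$, let $\bar f$ be the long-run average of $f$ under $\widehat\pi$. By Lemma 4.2, simultaneously for all such $f$,
$$\frac{\sum_{t\le T}f(s_t,a_t)}{(1+\gamma)(T+\tau)}\le\bar f\le(1+\gamma)\frac{\sum_{t\le T}f(s_t,a_t)+\tau}{T}.$$
One memoryless policy thus approximately reproduces all of the demonstrator's reward and cost rates.

## 7 Conclusion

We have shown that in communicating average-reward MDPs every regret bound yields a stationary policy with a corresponding error bound. The conversion extends the replay idea of [PPA+20] from i.i.d. contexts to states that the learner controls. Its additive cost is $\widetilde\Theta(DS/T)$ when the kernel is known. When the kernel is unknown, our upper bound is larger by a factor $\min\{S,D\}$, which comes from the number of distinct states on a return walk. We do not know whether a different conversion can avoid this factor.

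## References

- [Ald90] D. Aldous. The random walk construction of uniform spanning trees and uniform labelled trees. *SIAM J. Discrete Math.*, 1990.
- [AT89] V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statist. Probab. Lett.*, 1989.
- [Bro89] A. Broder. Generating random spanning trees. *FOCS*, 1989.
- [BZ24] V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.
- [CKP+16] M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. *FOCS*, 2016.
- [DeG57] E. De Giorgi. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Mem. Accad. Sci. Torino*, 1957.
- [JABJ18] C. Jin, Z. Allen-Zhu, S. Bubeck and M. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.
- [JOA10] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
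- [KS02] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- [LRA26] J. Lee, E. Ryu and V. Aggarwal. Learning policy from a single trajectory in average-reward Markov decision process. arXiv:2606.16729, 2026.
- [OCi93] C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- [PPA+20] A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore and C. Szepesvári. Model selection in contextual stochastic bandit problems. arXiv:2003.01704, 2020.
- [Put94] M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- [TDK24] A. Tuynman, R. Degenne and E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. arXiv:2405.17108, 2024.
- [TPVL21] J. Tarbouriech, M. Pirotta, M. Valko and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*, 2021.
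- [Wan26] T. Wang. Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486, 2026.
- [WWY22] J. Wang, M. Wang and L. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.
- [WZG22] Y. Wu, D. Zhou and Q. Gu. Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*, 2022.
- [ZJD22] Z. Zhang, X. Ji and S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. arXiv:2203.12922, 2022.
- [ZZC26] G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

## A Omitted Proofs of Section 4

We prove Lemma 4.3. Write $b_t=b(s_t,a_t)$ and $\mathrm{hel}^2(q,q')=\sum_y(\sqrt{q(y)}-\sqrt{q'(y)})^2$.

### Bounding the duration of a stretch of walks

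A sample of size $k$ from a law $q$ on $\mathcal S$ has at most $(k+1)^{S-1}$ possible empirical laws $\hat q$. Each occurs with probability at most $e^{-k\,\mathrm{KL}(\hat q\|q)}$. Therefore
$$\mathbb P\Big(k\,\mathrm{KL}(\hat q\|q)>S\ln\frac{2SA(k+1)}\delta\Big)\le\frac{\delta}{2SA(k+1)}.$$
Take a union bound over state-action pairs and powers of two, and use $\mathrm{hel}^2\le\mathrm{KL}$. With probability at least $1-\delta$, at all times and for all pairs, either $b=1$ or $b\ge5\,\mathrm{hel}^2(\widehat P,P)$. We work on this event.

The *lifetime* of a policy is the expected number of steps until it reaches the goal or is killed, when each play of $(s,a)$ kills with probability $b(s,a)$. A fastest policy has lifetime at most $D$ under $P$. By Lemma B.2, its lifetime under $\widehat P$ is at most $4D$.

The navigator's policy minimizes the lifetime under $\widehat P$. Applying Lemma B.2 again, its lifetime function $v_t$ under $P$ is at most $16D$. Consequently,
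$$v_t(s_t)-P_tv_t=1-b_tP_tv_t\ge1-16Db_t .$$

Apply Lemma B.1 with $W_t=1+\min\{v_t/(16D),1\}$. Do this once for the initial walk to $z$, at level $\delta_0=\delta$, and once for each tour $j$, at level $\delta_j$. Each summand in that lemma is at least $1/(32D)-b_t$. The function $W_t$ changes only at an update or at the start of a walk.

So, outside a further event of probability $2\delta$, at every moment of stretch $j$,
$$\tau\le32D\big(\xi+w+\ln(1/\delta_j)\big).\tag{8}$$
Here $\tau$ is the duration of the stretch so far, $\xi$ its novelty, and $w$ the number of walks begun in it.

### Bounding the length of the accepted tour

Consider a completed tour $j$ with $m$ round trips, of which $m_s$ go to $s$. Let $K=K(T+\tau,\delta_j)$. Each round trip adds at most one to $c(s)$, and the threshold never decreases during the tour. Thus $K\le c(s)\le K+1$ and $m\ge K\ge\ln(1/\delta_j)$.

By (8), an accepted tour has $\tau\le128Dm$, and a rejected tour has $\tau\le128D\xi$.

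Since $\ell\le S$, we have $m\le S^2(K+1)$. Also, $\ell$ is at most the duration of its return walk. Cauchy–Schwarz gives $m_s^2\le c(s)\sum\ell$, where the sum is over the return walks from $s$. Hence
$$m^2\le S\sum_sm_s^2\le S(K+1)\tau.$$
For the accepted tour this implies $m\le128DS(K+1)$. Combining the two bounds on $m$,
$$\tau\le2^{14}DS\min\{S,D\}(K+1).\tag{9}$$

### Bounding the total number of steps

Consider any moment before the algorithm stops, and suppose the navigator has taken $t$ steps. Put $\lambda=\ln(2SA(T+t+2)/\delta)$.

While $k(s,a)=k\ge1$, the pair $(s,a)$ is played at most $k$ times, and these plays contribute at most $5S\lambda$ to $\sum b_t$. Each pair has $O(\lambda)$ updates. The total novelty is therefore $O(S^2A\lambda^2)$.

The current tour has index at most $t+1$, so its threshold is $K=O(\lambda^3/\gamma^2)$. It has begun at most $S^2(K+1)+1$ round trips. Apply (8) to the initial walk and to the current tour, and apply $\tau\le128D\xi$ to all rejected tours. Adding these bounds gives
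$$t=O\big(DS^2(A+\gamma^{-2})\lambda^3\big).$$
Since $\lambda$ is logarithmic in $t$, this forces $\lambda=O(\Lambda)$. The algorithm therefore stops within the stated time. Moreover, $K=O(\Lambda^3/\gamma^2)$ in (9).

### Bounding term II

Apply Lemma B.1 to tour $j$, at level $\delta_j$, with $W=1+(h-\min h)/D\in[1,2]$. Since $h(s_t)-P_th\ge\Delta_t-1$, each summand is at least $\Delta_t/(2D)-1/D$.

Outside an event of probability $\delta$, every tour thus satisfies
$$\sum_t\Delta_t\le2\tau+2D\big(1+\ln(1/\delta_j)\big).$$
Together with (9), this bounds term II. The total failure probability is at most $4\delta$. ∎

## B Ancillary Technical Results

**Lemma B.1.** Let $W_t:\mathcal S\to[1,\bar W]$ be $\mathcal F_t$-measurable. With probability at least $1-\delta$, for all intervals that begin at a given stopping time,
$$\sum_t\frac{W_t(s_t)-P_tW_t}{W_t(s_t)}\le k\ln\bar W+\ln(1/\delta).$$
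Here $k$ is the number of maximal subintervals on which the function $W_t$ does not change.

*Proof.* The product $\prod_tW_t(s_{t+1})/P_tW_t$ is a positive martingale with mean one. By Ville's inequality, its logarithm stays below $\ln(1/\delta)$ with probability at least $1-\delta$. This logarithm equals
$$\sum_t\ln\frac{W_t(s_{t+1})}{W_t(s_t)}+\sum_t\ln\frac{W_t(s_t)}{P_tW_t}.$$
The first sum telescopes on each subinterval, so it is at least $-k\ln\bar W$. For the second, use $\ln x\ge1-1/x$. ∎

**Lemma B.2.** Let $Q,Q'$ be kernels on $\mathcal S$, and let $b:\mathcal S\to(0,1]$. Suppose that at each state either $b=1$ or $b\ge5\,\mathrm{hel}^2(Q,Q')$. Let $v$ solve $v(x)=0$ and $v=1+(1-b)Qv$ off $x$. Define $v'$ in the same way from $Q'$. Then $\max v'\le4\max v$.

*Proof.* Let $V=\max v\ge1$ and $f(y)=y-y^2/(4V)$. On $[0,V]$, the function $f$ is concave, vanishes at $0$, and has slope in $[1/2,1]$. Put $w=V+f(v)$.

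Fix $s\ne x$ with $b=b(s)<1$. Let $q,q'$ be the two rows at $s$, let $\eta^2=\mathrm{hel}^2(q,q')$, and let $\sigma^2$ be the variance of $v$ under $q'$. Sum the identity
$$q-q'=(\sqrt q-\sqrt{q'})^2+2\sqrt{q'}(\sqrt q-\sqrt{q'})$$
against $v-q'v$. By Cauchy–Schwarz,
$$|qv-q'v|\le\eta^2V+2\eta\sigma\le5\eta^2V+\frac{\sigma^2}{4V}.$$
Hence $q'f(v)=f(q'v)-\sigma^2/(4V)\le f(qv)+bV$. By concavity,
$$(1-b)\,q'w\le(1-b^2)V+f\big((1-b)qv\big)\le V+f(v(s)-1)\le w(s)-\tfrac12.$$
The inequality $(1-b)q'w\le w(s)-\frac12$ is immediate when $b=1$.

So $2w$ is a nonnegative supersolution of the equation for $v'$. Therefore $v'\le2w\le4V$. ∎

**Lemma B.3.** For $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\bar R_T\le R_T+5\sqrt{HT\ln(1/\delta)}+2H\big(1+\ln(1/\delta)\big).$$

*Proof.* If $H=0$, the two regrets are equal. Otherwise let $\lambda=\min\{1/H,\sqrt{\ln(1/\delta)/(HT)}\}$. Apply Lemma B.1 with $W=1+\lambda(h-\min h)\in[1,1+\lambda H]$. Since $|\rho^*-r|\le1$ and $|1/W-1|\le\lambda H$, the $t$-th summand is at least
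$$\lambda\Big(\frac{\Delta_t}{1+\lambda H}-\big(\rho^*-r(s_t,a_t)\big)-\lambda H\Big).$$
Thus $\bar R_T\le(1+\lambda H)(R_T+\lambda HT+H+\ln(1/\delta)/\lambda)$. As $R_T\le T$ and $\lambda H\le1$, the right side is at most
$$R_T+3\lambda HT+2H+2\ln(1/\delta)/\lambda.$$
Substituting the value of $\lambda$ proves the claim. ∎
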